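# A Short Proof of the Chen–Hua–Yan Convergence Theorem for Oja's Subspace Flow, With a Corrected Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Hua, and Yan gave the limit, up to an orthogonal factor, and a convergence rate for the differential equation of Oja's subspace algorithm. Their theorem allows a singular covariance matrix, repeated eigenvalues, and a rank-deficient initial matrix. Its one assumption is that the eigenvalue at which the initial matrix attains its rank is positive. Under the same assumption we give a short proof that needs only uniqueness for linear differential equations and elementary linear algebra. The published rate turns out to be false for some degenerate initial matrices. We correct it and determine the exact rate, which yields the published estimate in every case in which it is true.**

***Index Terms*—Convergence rate, global convergence, Oja's flow, principal subspace.**

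## I. Introduction

Principal component analysis compresses a random vector by keeping its directions of largest variance. When the data arrive as a stream, these directions have to be learned one sample at a time. Oja's subspace algorithm [1] does this by updating an $n\times p$ weight matrix, $p<n$, according to

$$M(t)=M(t-1)+\gamma\,[x(t)-M(t-1)y(t)]\,y^T(t),\qquad y(t)=M^T(t-1)x(t). \tag{1}$$

Averaging over the input leads to the ordinary differential equation (ODE)

$$\dot M=(I-MM^T)CM,\qquad C=E(xx^T). \tag{2}$$

All results below concern this ODE.

Yan, Helmke, and Moore [2] represented the solutions of (2) by means of a Riccati equation and proved exponential convergence to an equilibrium. Chen, Hua, and Yan [3] then gave an explicit limit and rate, allowing singular $C$, repeated eigenvalues, and deficient rank. Their proof starts from the representation in [2], block-diagonalizes a time-dependent matrix by repeated perturbation of invariant subspaces, and expands its inverse square root.

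Convergence can also be obtained from a gradient structure [4], but that argument by itself gives neither the limit nor the rate. Tsuzuki and Ohki [5] treat nonsymmetric matrices, again through the Riccati equation. The shortest argument we know is sketched by Ohki [6, Sec. II-A and Remark 1]. The subspace convergence results in [5] and [6] assume orthonormal initial columns, a spectral gap, and full rank of the leading block of the initial matrix. They therefore do not cover the theorem of [3].

This paper provides the following, under the assumption $\lambda_m>0$ of [3], which is explained below:

1) a proof of the theorem of [3], with a corrected rate, that uses no Riccati formula, perturbation theory, or inversion of a time-dependent matrix;
2) two examples showing that the correction is necessary;
3) the exact rate for each initial matrix.

Several ingredients are borrowed. The factorization (5) is standard and appears in [6, Remark 1]. The differential equation for $I-W^TW$ underlies the orthogonality estimates in [2] and [5]. Boundedness is used in [3] to discard dependent rows, and both [3] and [6] finish by integrating the velocity. The simplification comes from observing that, through (6), the boundedness argument also controls the loss of orthogonality. A trace identity then replaces the remaining asymptotic analysis.

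Section II sets up the notation and represents the solutions. Section III proves the Main Theorem and states the exact rate, whose proof is in the Appendix. Section IV contains the examples, and Section V concludes.

## II. Representation of Solutions

Write $C=U\Lambda U^T$ with $U$ orthogonal and

$$\Lambda=\operatorname{diag}(\lambda_1I_{l_1},\dots,\lambda_kI_{l_k}),\qquad \lambda_1>\dots>\lambda_k\ge0.$$

Then $W=U^TM$ satisfies

$$\dot W=(I-WW^T)\Lambda W. \tag{3}$$

We use the following notation, most of it from [3].

- $A=W(0)$ has rank $r$. We omit the trivial case $A=0$.
- $A_i$ and $W_i(t)$ are the $i$th blocks of $A$ and $W(t)$, each with $l_i$ rows.
- $S_j$ is the span of the rows of $A_1,\dots,A_j$, with $S_0=\{0\}$, and $P_j$ is the orthogonal projector onto $S_j$.
- $m$ is the least index with $\dim S_m=r$, and $P=P_m$. Thus $AP=A$.
- $j_i$ is the least $j\ge1$ such that the rows of $A_i$ lie in $S_j$. Thus $j_i\le\min\{i,m\}$.
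- $A_j^*=A_j(I-P_{j-1})=U_jD_j^{1/2}V_j^T$ is a singular value decomposition, with $D_j$ positive definite and $U_j^TU_j=V_j^TV_j=I$. The factors are empty if $A_j^*=0$, as happens for all $j>m$.
- $G$ is the $n\times p$ matrix with blocks $U_jV_j^T$. It is called $G(\infty)$ in [3].
- $Q_j=U_jU_j^T$ and $Q=\operatorname{diag}(Q_1,\dots,Q_k)$.
- $\|\cdot\|$ is the Frobenius norm. Implied constants may depend on $\Lambda$ and $A$.

The rows of $V_j^T$ form an orthonormal basis of the orthogonal complement of $S_{j-1}$ in $S_j$. Hence $P$ and $Q$ are orthogonal projectors with

$$G^TG=P,\qquad GG^T=Q,\qquad \operatorname{tr}P=\operatorname{tr}Q=r,\qquad Q\Lambda=\Lambda Q. \tag{4}$$

*Theorem 1:* The solution of (3) exists and is bounded on $[0,\infty)$, and $W(t)P=W(t)$. There is a $p\times p$ matrix $T(t)$ such that

$$W(t)=e^{\Lambda t}A\,T(t), \tag{5}$$

$$P-W^T(t)W(t)=T^T(t)\,(P-A^TA)\,T(t). \tag{6}$$

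*Proof:* Work on the maximal forward interval of existence, and put $H=W^T\Lambda W\succeq0$. The matrix $W(I-P)$ solves the linear equation $\dot X=(I-WW^T)\Lambda X$ with $X(0)=0$. Hence $WP=W$, and so $HP=PH=H$.

Define $T$ by $\dot T=-TH$, $T(0)=I$. Both sides of (5) solve $\dot X=\Lambda X-XH$. Since

$$\frac{d}{dt}W^TW=2H-HW^TW-W^TWH,$$

both sides of (6) solve $\dot X=-HX-XH$. In each case the two sides agree at $t=0$, so they agree throughout.

Finally, $\frac{d}{dt}\|T\|^2=-2\operatorname{tr}(THT^T)\le0$. Thus $T$ is bounded, and (6) shows that $W$ is bounded. The solution is therefore global. □

## III. Main Results

Define

$$\mu_i=\max\{\lambda_{j_i}-\lambda_i,\ \lambda_{i-1}-\lambda_i\}\quad(2\le i\le k),\qquad \nu=\min\{2\lambda_m,\mu_2,\dots,\mu_k\}. \tag{7}$$

*Main Theorem:* Assume that $\lambda_m>0$. Then $\nu>0$, and there is a constant orthogonal matrix $R$ such that

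$$\|W(t)-GR\|=O(e^{-\nu t}). \tag{8}$$

*Proof:* We have $\nu>0$ because $\mu_i\ge\lambda_{i-1}-\lambda_i>0$.

By (5), $A_iT(t)=e^{-\lambda_it}W_i(t)$, and $W$ is bounded. Taking linear combinations of rows, we get for every constant matrix $X$

$$XT(t)=O(e^{-\lambda_jt})\quad\text{if the rows of $X$ lie in $S_j$.} \tag{9}$$

We apply this twice.

First take $X=P$, whose rows lie in $S_m$. Since $P-A^TA=P(I-A^TA)P$, (6) gives

$$P-W^TW=(PT)^T(I-A^TA)(PT)=O(e^{-2\lambda_mt}). \tag{10}$$

Next take $X=(I-Q_i)A_i$. Because $(I-Q_i)A_i^*=0$, the rows of $X$ lie in $S_{i-1}$. In particular $X=0$ for $i=1$. Being combinations of rows of $A_i$, they also lie in $S_{j_i}$. Hence

$$(I-Q_1)W_1=0,\qquad (I-Q_i)W_i=e^{\lambda_it}(I-Q_i)A_iT=O(e^{-\mu_it})\quad(i\ge2). \tag{11}$$

Now put $\varepsilon(t)=\|WW^T-Q\|$. Using (4) and $WP=W$, we expand

$$\varepsilon^2=\|W^TW\|^2-2\|QW\|^2+r,\qquad \|P-W^TW\|^2=\|W^TW\|^2-2\|W\|^2+r.$$

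Subtracting, and then using (10) and (11), we obtain

$$\varepsilon^2=\|P-W^TW\|^2+2\|(I-Q)W\|^2=O(e^{-2\nu t}). \tag{12}$$

Since $Q$ commutes with $\Lambda$ and $W$ is bounded,

$$\dot W=(Q-WW^T)\Lambda W+\Lambda(I-Q)W=O(\varepsilon(t)). \tag{13}$$

Integration shows that $W(t)$ has a limit $W_\infty$, with $\|W(t)-W_\infty\|=O(e^{-\nu t})$.

By (12), $W_\infty W_\infty^T=Q=GG^T$. So $xG\mapsto xW_\infty$, for row vectors $x\in\mathbb R^n$, is a well-defined isometry between subspaces of $\mathbb R^p$. Extending it to an orthogonal matrix $R$ gives $W_\infty=GR$. □

*Remark 1:* The Main Theorem of [3] asserts (8), under the same assumption and with the same $G$, at the rate

$$\mu=\min\{\mu_2,\dots,\mu_{m+1}\}.$$

There are three cases.

- Suppose $m<k$ and $j_{m+1}=m$. Then $\mu_{m+1}=\lambda_m-\lambda_{m+1}\le2\lambda_m$, and $\mu_i\ge\lambda_m-\lambda_i>\mu_{m+1}$ for $i>m+1$. Hence $\nu=\mu$, and (8) is exactly the published statement.
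- Suppose $m=k$. Then $\mu$ refers to a block that does not exist. By (7), the undefined term $\mu_{k+1}$ may be taken to be $2\lambda_k$.
- Suppose $m<k$ and $j_{m+1}<m$. This degenerate case occurs only for a set of matrices $A$ of measure zero. Here the published statement can be false, as Examples 1 and 2 show.

*Remark 2:* The assumption $\lambda_m>0$ is used only to make $\nu$ positive. It cannot be dropped, since for $\Lambda=0$ every matrix is an equilibrium.

To settle the degenerate case completely, we determine the exact rate. Put $B_j=U_j^TA_j$. The rows of $B_j$ lie in $S_j$, and $B_j(I-P_{j-1})=D_j^{1/2}V_j^T$. By induction, the rows of $B_1,\dots,B_j$ form a basis of $S_j$. There are therefore unique matrices $E_{ij}$ and $K_{ij}$ with

$$(I-Q_i)A_i=\sum_{j<i,\ j\le m}E_{ij}B_j,\qquad P-A^TA=\sum_{i,j\le m}B_i^TK_{ij}B_j. \tag{14}$$

Define, with $\min\emptyset=\infty$,

$$\rho=\min\big(\{\lambda_j-\lambda_i:\ E_{ij}\ne0\}\cup\{\lambda_i+\lambda_j:\ K_{ij}\ne0\}\big). \tag{15}$$

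*Theorem 2:* Assume that $\lambda_m>0$, and let $R$ be as in the Main Theorem. If $\rho=\infty$, then $W(t)$ is constant. Otherwise there are constants $c_1,c_2>0$ such that, for all large $t$,

$$c_1e^{-\rho t}\le\|W(t)-GR\|\le c_2e^{-\rho t}. \tag{16}$$

In particular, the estimate published in [3] holds if and only if $\mu\le\rho$.

*Proof:* See the Appendix. □

The other convergence result of [3], its Theorem 3, follows at once.

*Corollary:* Suppose that the first $p$ rows of $A$ are linearly independent and that $l_1+\dots+l_m=p$. Then

$$\|W(t)-GR\|=O(e^{-(\lambda_m-\lambda_{m+1})t}).$$

This rate is exact if some row of $A_{m+1}$ lies outside $S_{m-1}$.

*Proof:* Since $p<n$, we have $m<k$ and $\lambda_m>\lambda_{m+1}\ge0$. For $i\le m$ we have $Q_i=I$, so $E_{ij}=0$. Every number in (15) is then at least $\lambda_m-\lambda_{m+1}$. As $Q_{m+1}=0$, the last hypothesis says that $E_{m+1,m}\ne0$, which gives equality. □

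## IV. Examples

In the first two examples the columns of $A$ have disjoint supports. Each column then follows the single-neuron equation on its own, so the solutions can be checked by substitution in (3).

*Example 1:* Blocks beyond the $(m+1)$st can set the rate. Let

$$\Lambda=\operatorname{diag}(10,3,2,1),\qquad A^T=\frac1{\sqrt2}\begin{pmatrix}1&0&1&0\\0&1&0&1\end{pmatrix}.$$

Here $m=2$ and $(j_2,j_3,j_4)=(2,1,2)$. Thus $(\mu_2,\mu_3,\mu_4)=(7,8,2)$, so $\mu=7$ and $\nu=2$. The columns of $W(t)$ are

$$\frac{(1,0,e^{-8t},0)^T}{\sqrt{1+e^{-16t}}}\qquad\text{and}\qquad\frac{(0,1,0,e^{-2t})^T}{\sqrt{1+e^{-4t}}}.$$

The error has order exactly $e^{-2t}$, so it is not $O(e^{-\mu t})$. This happens even though $\Lambda$ is positive definite with simple eigenvalues and $A^TA=I$.

*Example 2:* The term $2\lambda_m$ is also needed. Let

$$\Lambda=\operatorname{diag}(10,2,1),\qquad A^T=\begin{pmatrix}1&0&1\\0&2&0\end{pmatrix}.$$

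Here $m=2$ and $(\mu_2,\mu_3)=(8,9)$, so $\mu=8$ and $\nu=2\lambda_2=4$. The second column of $W(t)$ is $(0,y,0)^T$, where $\dot y=2y(1-y^2)$ and $y(0)=2$. Thus

$$y(t)=\left(1-\tfrac34e^{-4t}\right)^{-1/2},\qquad y(t)-1\sim\tfrac38e^{-4t}.$$

Again the error is not $O(e^{-\mu t})$.

*Example 3:* Convergence can also be faster than $\mu$ and $\nu$ indicate. Simulation 1 of [3] has $\Lambda=\operatorname{diag}(1,0.7,0.7,0.1,0)$ and $p=3$. The first three rows of $A$ are independent, and the fourth is not a multiple of the first. Here $\mu=\nu=0.3$, while the Corollary gives the exact rate $0.6$. This agrees with the rate observed in that simulation.

## V. Conclusions

When $\lambda_m>0$, the convergence of Oja's subspace flow follows from one observation: since $W$ is bounded, the factor $T(t)$ contracts $S_j$ at least as fast as $e^{-\lambda_jt}$. This controls both the components that disappear in the limit and the loss of orthogonality. The limit stated by Chen, Hua, and Yan is correct under their assumption. Their rate is correct when $m<k$ and $j_{m+1}=m$, but not always. The rate (7) is valid whenever $\lambda_m>0$, and the rate (15) is then exact.

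## Appendix

*Proof of Theorem 2:* Let $Z(t)$ be the $r\times p$ matrix with blocks

$$Z_j(t)=U_j^TW_j(t)=e^{\lambda_jt}B_jT(t),\qquad j=1,\dots,m.$$

Since $WW^T\to Q$, we have $ZZ^T\to I_r$. So for large $t$ all $r$ singular values of $Z$ lie in $[1/2,2]$.

Let $E(t)$ have blocks $e^{-(\lambda_j-\lambda_i)t}E_{ij}$ for $j<i$ and zero blocks elsewhere. Let $K(t)$ have blocks $e^{-(\lambda_i+\lambda_j)t}K_{ij}$. Substituting (14) into (5) and (6) gives

$$(I-Q)W=E(t)Z,\qquad P-W^TW=Z^TK(t)Z.$$

If $\rho=\infty$, both matrices vanish. Then $\varepsilon=0$ by (12), and $\dot W=0$ by (13).

Otherwise, the identity in (12) shows that for large $t$ the quantity $\varepsilon^2$ lies between two positive constant multiples of

$$\|E(t)\|^2+\|K(t)\|^2=\sum_{i,j}e^{-2(\lambda_j-\lambda_i)t}\|E_{ij}\|^2+\sum_{i,j}e^{-2(\lambda_i+\lambda_j)t}\|K_{ij}\|^2.$$

Hence $\varepsilon(t)$ has order exactly $e^{-\rho t}$, and $\rho>0$ because $\lambda_m>0$. Integrating (13) gives the upper bound in (16). The lower bound follows from

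$$\varepsilon(t)=\|WW^T-W_\infty W_\infty^T\|\le(\|W\|+\|W_\infty\|)\,\|W-W_\infty\|$$

and the boundedness of $W$. □
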